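# HÁJEK'S NECESSARY CONDITION FOR ASYMMETRIC LOSS FUNCTIONS IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

Takagi extended to asymmetric losses on the line Hájek's theorem that an estimator attaining the local asymptotic minimax bound is asymptotically unique. For vector parameters, Stein's phenomenon is a known obstruction from dimension three on. We prove the theorem in every dimension for Borel losses with $\kappa\le1$, where $\kappa$ is a sum of exponents that measure the flatness of the Gaussian risk at its minimum. We also bound the deviation of estimators whose risk exceeds the bound by $\varepsilon$. Under an algebraic regularity condition, the theorem fails whenever $\kappa>1$, and the deviation bound $\varepsilon^{1-\kappa}$ for $\kappa<1$ has the exact order. Convex losses and symmetric bowl-shaped losses have $\kappa=d/2$. In every dimension, however, there are asymmetric bowl-shaped losses with $\kappa<1$, and these have no Stein phenomenon.

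*AMS subject classifications.* Primary 62F12, 62C20; secondary 62C15.

*Key words and phrases.* Local asymptotic minimax risk, asymmetric loss function, local asymptotic normality, Stein phenomenon, Łojasiewicz inequality.

## 1. Introduction

The local asymptotic minimax theorem of Hájek (1972) has two parts. The first is a lower bound for the risk under local asymptotic normality (LAN). The second says that, for a real parameter, an estimator attaining the bound must be asymptotically equivalent to the normalized score. Following work of Lepskii (1987) on the normal model, Takagi (1994, Theorem 4.1) proved both parts for asymmetric losses that are monotone on each half-line. The score must then be shifted by a constant $\beta_0$. Bhattacharya and Basu (2006) treated asymmetric losses in mixed normal experiments.

The lower bound belongs to the general theory of Le Cam (1972) and does not depend on the dimension $d$. The necessary condition does, because it implies admissibility in the limiting normal experiment. For quadratic loss, admissibility holds exactly when $d\le2$ [Stein (1956)]. For wide classes of losses and location families, Brown (1966) and Brown and Fox (1974) proved admissibility of the best invariant estimator for $d=1$ and $d=2$. Brown (1966) also proved inadmissibility for $d\ge3$ under a nondegeneracy condition; see Johnstone (2019) for a review. For quadratic loss, Bickel (1983) studied what can be gained at one point by allowing a slightly larger maximum risk.

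In this paper we show that the critical dimension two reflects the quadratic behavior of the Gaussian risk $g(\beta)=E\ell(\beta+Y)$ at its minimum. Suppose that, near the minimizer,
$$|\partial_j g|\le C(g-\min g)^{1-\lambda_j},\qquad j=1,\dots,d.$$
We prove that the necessary condition holds, in a quantitative form, whenever $\kappa=\lambda_1+\dots+\lambda_d\le1$. No symmetry, monotonicity or continuity of the loss is required. For losses that we call regular, the criterion $\kappa\le1$ is also necessary. We then construct, for every $d$, a bounded loss with convex sublevel sets for which $\kappa<1$. For $d\ge 3$ such a loss cannot be symmetric.

The qualitative conclusions for $d\le2$, and for a nondegenerate minimum, are close to the results cited above. To our knowledge, the criterion for degenerate minima, the corresponding rates and the examples are new. The proofs build on the method of Blyth (1951), on logarithmic priors of the kind used in the plane by James and Stein (1961), and on the idea of expanding the risk as a differential expression [Brown (1966, 1979)].

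Section 2 fixes the setting, and Section 3 collects the lemmas. The main theorem is stated and proved in Section 4. Section 5 gives examples, and the Appendix contains two tools for checking the assumptions.

## 2. Notation and assumptions

Let $(\mathcal X_n,\mathcal A_n,P_n(\cdot,\theta))$ be experiments indexed by an open set $\Theta\subset\mathbb R^d$. Fix $t\in\Theta$, and write $P_{n,h}=P_n(\cdot,t+h/\sqrt n)$ and $P_n=P_{n,0}$, with expectations $E_{n,h}$ and $E_n$. Let $r_n(h)$ be the density of the part of $P_{n,h}$ that is absolutely continuous with respect to $P_n$.

**DEFINITION 2.1.** The sequence is LAN at $t$, with positive definite information matrix $\Gamma$, if for every $h\in\mathbb R^d$
$$r_n(h)=\exp\{h\cdot\Delta_n-\tfrac12h\cdot\Gamma h+o_{P_n}(1)\},\qquad \mathcal L(\Delta_n\mid P_n)\to N(0,\Gamma).$$

The *normal model* consists of $n\ge2$ independent $N(\theta,\Gamma^{-1})$ observations $X_1,\dots,X_n$, with $\Theta=\mathbb R^d$. In this model $\Gamma^{-1}\Delta_n=\sqrt n(\bar X_n-t)$.

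Let $\ell:\mathbb R^d\to[0,\infty)$ be a Borel function and $\ell_a=\min(\ell,a)$. With $Y\sim N(0,\Gamma^{-1})$, put
$$g(\beta)=E\ell(\beta+Y),\qquad g_a(\beta)=E\ell_a(\beta+Y),\qquad g_*=\inf g .$$

**ASSUMPTION A.** $\int\ell(z)e^{-c|z|^2}dz<\infty$ for every $c>0$.

**ASSUMPTION B.**

(B1) For some finite $a$, $\liminf_{|\beta|\to\infty}g_a(\beta)>g_*$.

(B2) The function $g$ has a unique minimizer $\beta_0$.

Assumption A makes $g$ real analytic. Condition (B1) holds, for instance, if $\liminf_{|z|\to\infty}\ell(z)>g_*$. Condition (B2) cannot be dropped from a uniqueness theorem, since in the normal model $\bar X_n+\beta/\sqrt n$ has constant risk $g_*$ for every minimizer $\beta$. Takagi's assumptions imply ours; see Section 5.1.

Set
$$G(v)=g(\beta_0+v)-g_* .$$
By the inequality of Łojasiewicz (1959), the modulus of a real analytic function is locally at least a constant times a power of the distance to its zero set. We can therefore fix $\tau\in(0,\frac12]$ such that, on each compact set,
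$$|v|\le C\,G(v)^\tau. \tag{2.1}$$
If the Hessian of $G$ at $0$ is nonsingular, we take $\tau=\frac12$.

**DEFINITION 2.2.** Let $\lambda\in(0,\frac12]^d$ and $\kappa=\lambda_1+\dots+\lambda_d$. The loss has *type* $\lambda$ if, in some linear coordinates,
$$|\partial_jG(v)|\le C\,G(v)^{1-\lambda_j},\qquad j=1,\dots,d, \tag{2.2}$$
for $v$ near $0$. In these coordinates call $\lambda\cdot\alpha$ the *weight* of $v^\alpha$, and let $Q$ be the sum of the terms of weight $1$ in the Taylor series of $G$ at $0$. The loss has *regular type* $\lambda$ if, in addition,
$$\nabla Q(i\zeta)\ne0\qquad\text{for all }\zeta\in\mathbb R^d\setminus\{0\}. \tag{2.3}$$

Every loss satisfying A and B has type $(\frac12,\dots,\frac12)$. Indeed, for large $C$ and small $v$,
$$0\le G(v-\nabla G(v)/C)\le G(v)-|\nabla G(v)|^2/(2C).$$
Flatter minima allow smaller exponents. For example, $G\asymp|v|^{2m}$ near $0$ gives a regular type with $\kappa=d/(2m)$; see Lemma A.1.

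The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means that the ratio lies between two such constants. We write $Z$ for a standard normal vector and $\varphi$ for its density. A randomized estimator is a function $\xi(X,U)$, where $U$ is uniform on $(0,1)$ and independent of $X$.

## 3. Preliminary lemmas

In this section $\ell$ satisfies A and B and has type $\lambda$. Put $\lambda_*=\min_j\lambda_j$ and fix an integer $N\ge2/\lambda_*$. For $r>0$ write $r^\lambda x=(r^{\lambda_1}x_1,\dots,r^{\lambda_d}x_d)$.

**LEMMA 3.1.** *If $\lambda\cdot\alpha<1$, then $|\partial^\alpha G|\le CG^{1-\lambda\cdot\alpha}$ on each compact set. In particular, the Taylor series of $G$ at $0$ has no terms of weight less than $1$.*

PROOF. Since $G$ is smooth and is positive off the origin, it suffices to consider small $v\ne0$. Let $s=G(v)$ and $|w|\le1$. By (2.2), the function $r\mapsto G(v+rs^\lambda w)$ on $[0,1]$ has derivative at most $Cs$ as long as its value is at most $2s$. Hence
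$$0\le G(v+s^\lambda w)\le2s\qquad\text{for }|w|\le c .$$
The Taylor polynomial in $w$ of degree $N-1$ differs from this function by $O(s^{N\lambda_*})=O(s)$. It is therefore $O(s)$ on a fixed ball, and so are its coefficients $s^{\lambda\cdot\alpha}\partial^\alpha G(v)/\alpha!$. □

A linear change of parameter and a translation of $\ell$ reduce the problem to
$$\Gamma=I,\qquad\beta_0=0 .$$
We may also take the coordinates in Definition 2.2 to be orthonormal. To see this, order the basis so that $\lambda_1\le\dots\le\lambda_d$ and apply the Gram–Schmidt process. The new $k$th vector is a combination of the first $k$ old ones, so (2.2) persists. The old coordinates are $v_j=\sum_{k\ge j}a_{jk}v_k'$. By Lemma 3.1, the new $Q$ is the old one composed with the real invertible map that retains only the $a_{jk}$ with $\lambda_j=\lambda_k$. Thus (2.3) is also preserved.

We use these normalizations in the rest of this section and in the proof of Theorem 4.1. Under $E_h$, the vector $X$ is $N(h,I)$.

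By (B1), there are $a_0,K<\infty$ and $c_0\in(0,1]$ such that $g_{a_0}(v)\ge g_*+2c_0$ for $|v|>K$. The function $\bar G=\min(G,c_0)$ is constant outside a compact set, and hence uniformly continuous. We shall also use
$$M_\alpha(v):=E[\{\ell(v+Z)-g_*\}Z^\alpha]=\partial_y^\alpha\big[e^{|y|^2/2}G(v+y)\big]_{y=0}. \tag{3.1}$$
This equals $\partial^\alpha G(v)$ plus a linear combination of the $\partial^\gamma G(v)$ with $\gamma\le\alpha$, $\gamma\neq\alpha$.

Define $\rho_0(0)=0$, and for $x\neq0$ let $\rho_0(x)$ be the solution $r$ of $|r^{-\lambda}x|=1$. Then $\rho_0$ is smooth off $0$, $\rho_0(r^\lambda x)=r\rho_0(x)$ and $\rho_0\asymp\sum|x_j|^{1/\lambda_j}$. The set $\{\rho_0\le r\}$ has volume $Cr^\kappa$. Fix a smooth $\rho$ with $\max(1,\rho_0)\le\rho\le\max(2,\rho_0)$. By homogeneity,
$$|\partial^\alpha\rho|\le C_\alpha\rho^{1-\lambda\cdot\alpha}. \tag{3.2}$$
Call a positive function $b$ *moderate* if $b(x+z)\le C(1+|z|)^Cb(x)$ for all $x,z$. Every real power of $\rho$ is moderate.

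**LEMMA 3.2.** *Let $\pi>0$ be smooth and integrable, and let $0<\eta\le1$ be measurable. Suppose that, for all $x,z$ and $1\le|\alpha|\le N$,*
$$|\partial^\alpha\pi(x+z)|\le C_0(1+|z|)^{C_0}\,\pi(x)\,\eta(x)^{\min(\lambda\cdot\alpha,\,1-\tau)}. \tag{3.3}$$
*Then for every $\delta>0$ there is a finite $a$ such that every randomized estimator $\xi$ satisfies*
$$\int\pi(h)\{E_h\ell_a(\xi-h)-g_*\}\,dh\ \ge\ \frac12\int\pi(x)E\bar G(\xi(x,U)-x)\,dx-C\int\pi\eta-\delta .$$
*The constant $C$ does not depend on $\delta$, and depends on $\pi$ and $\eta$ only through $C_0$.*

PROOF. Put $F_a(x,v)=E[\ell_a(v+Z)\pi(x-Z)]$ and $F=F_\infty$. Since $\int F(x,0)dx=g_*\int\pi$, the left-hand side equals
$$\int E\{F_a(x,\xi(x,U)-x)-F(x,0)\}\,dx. \tag{3.4}$$

First let $|v|>K$ and $a\ge a_0$. By (3.3),
$$|\pi(x-z)-\pi(x)|\le C(1+|z|)^C\pi(x)\eta(x)^{\lambda_*}.$$
Using $F_a\ge F_{a_0}$ and then Young's inequality, we get
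$$F_a(x,v)-F(x,0)\ge\pi(x)\{2c_0-C\eta(x)^{\lambda_*}\}\ge\pi(x)\{c_0-C\eta(x)\}. \tag{3.5}$$

Now let $|v|\le K$, and write
$$\pi(x-z)=\sum_{|\alpha|<N}\partial^\alpha\pi(x)\frac{(-z)^\alpha}{\alpha!}+q_x(z).$$
By (3.3), $|q_x(z)|+|\nabla q_x(z)|\le C(1+|z|)^C\pi(x)\eta(x)^{1-\tau}$. We insert this expansion into $F(x,v)-F(x,0)$.

The term $\alpha=0$ contributes $\pi(x)G(v)$. For $\alpha\ne0$ we have
$$|M_\alpha(v)-M_\alpha(0)|\le CG(v)^{\max(1-\lambda\cdot\alpha,\,\tau)}.$$
Here the exponent $1-\lambda\cdot\alpha$, when positive, comes from (3.1) and Lemma 3.1. The exponent $\tau$ comes from smoothness and (2.1).

The remainder contributes the increment of $v\mapsto\int\ell(z)(q_x\varphi)(z-v)dz$. By Assumption A, the gradient of this function is at most $C\pi(x)\eta(x)^{1-\tau}$ on $|v|\le K$. By (2.1), the increment is at most $C\pi(x)\eta(x)^{1-\tau}G(v)^\tau$ in absolute value.

Thus each of the finitely many terms other than $\pi(x)G(v)$ is bounded by $C\pi(x)\eta(x)^pG(v)^{1-p}$ for some $p\in(0,1)$. Young's inequality gives
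$$F(x,v)-F(x,0)\ge\pi(x)\{\tfrac12G(v)-C\eta(x)\}. \tag{3.6}$$
Finally, for $|v|\le K$,
$$F(x,v)-F_a(x,v)\le C\pi(x)\int(\ell-\ell_a)(z)e^{-|z|^2/4}dz,$$
and the last integral tends to $0$ as $a\to\infty$. Combining this with (3.4)–(3.6) proves the lemma. □

The next lemma is a version of the reduction used by Hájek (1972).

**LEMMA 3.3.** *Assume LAN, and let $S_n$ be statistics with values in $\mathbb R^d$. There are randomized estimators $\xi_n(X,U)$ such that*
$$E_{n,h}f(S_n)-E_hf(\xi_n)\to0$$
*for every $h$ and every bounded Borel $f$, and*
$$E_n\bar G(S_n-\Delta_n)-E_0\bar G(\xi_n-X)\to0 .$$

PROOF. After adjoining an independent uniform variable, Skorokhod's representation provides $X_n'$ with law $N(0,I)$ under $P_n$ such that $X_n'-\Delta_n\to0$ in $P_n$-probability. Let $\xi_n(x,U)$ have the conditional $P_n$-law of $S_n$ given $X_n'=x$. The second assertion follows from the uniform continuity of $\bar G$.

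With $L_n=\exp(h\cdot X_n'-|h|^2/2)$, we have $E_hf(\xi_n)=E_n[L_nf(S_n)]$. The $L_n$ are uniformly integrable and $L_n-r_n(h)\to0$ in probability, so $E_n(L_n-r_n(h))_+\to0$. Since $E_nr_n(h)\le1=E_nL_n$, it follows that $E_n|L_n-r_n(h)|\to0$. In particular, the mass of the singular part of $P_{n,h}$ tends to $0$. This gives the first assertion. □

The remaining two lemmas serve for the converse. For a smooth vector field $\psi:\mathbb R^d\to\mathbb R^d$, define
$$\mathcal D\psi=\sum_{j=1}^d(\partial_jQ)(\partial)\,\psi_j ,$$
where $(\partial_jQ)(\partial)$ is the differential operator obtained by substituting $\partial$ for the variable in the polynomial $\partial_jQ$. For quadratic loss, $\mathcal D\psi=2\operatorname{div}\psi$.

A product $\prod_{i=1}^k\partial^{\gamma_i}\psi_{j_i}$ will be called a *monomial* of degree $k$ and weight $W=\sum_i(\lambda_{j_i}+\lambda\cdot\gamma_i)$. It is *secondary* if $W>1$, or if $W=1$ and $k\ge2$.

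**LEMMA 3.4.** *Suppose that $\psi$ and all its derivatives are bounded, that $b$ is moderate, and that each secondary monomial is $O(b)$. Put $u(x)=s\,s^\lambda\psi(s^\lambda x)$. There is $\delta_0>0$ such that, for all small $s>0$ and all $h$,*
$$\big|E_h\ell(X+u(X)-h)-g_*-s^2\mathcal D\psi(s^\lambda h)\big|\le Cs^{2+\delta_0}\,b(s^\lambda h).$$
*The constants and the range of $s$ depend on $\psi$ and $b$ only through finitely many of the constants in the hypotheses.*

PROOF. A monomial in $u$ at $x$ equals $s^{k+W}$ times the same monomial in $\psi$ at $s^\lambda x$. Fix $h$ and write $\tilde u(z)=u(h+z)$. For small $s$ we have $|u|\le1$ and $\|\nabla u\|\le\frac12$. The maps $\Lambda_r(z)=z+r\tilde u(z)$, $0\le r\le1$, are then diffeomorphisms, and the derivatives of orders $1,\dots,N+1$ of these maps and their inverses are uniformly bounded.

For $f\in C_c^\infty$, apply Taylor's formula to $r\mapsto Ef(\Lambda_r(Z))$, change variables and integrate by parts. This shows that $Z+\tilde u(Z)$ has density
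$$\sum_{|\alpha|<N}\frac{(-\partial)^\alpha(\tilde u^\alpha\varphi)}{\alpha!}+\sum_{|\alpha|=N}\frac N{\alpha!}\int_0^1(1-r)^{N-1}(-\partial)^\alpha\Big[\frac{\tilde u^\alpha\varphi}{\det\nabla\Lambda_r}\circ\Lambda_r^{-1}\Big]dr .$$
After differentiation, each term of the second sum is the product of a bounded factor, a derivative of $\varphi$ and a monomial of degree $N$ in $\tilde u$. The last two are evaluated within distance $1$ of $z$, and the monomial has weight at least $2$. Since $b$ is moderate, the second sum is
$$O\big(s^3b(s^\lambda h)e^{-|z|^2/4}\big).$$

In the first sum, replace each $\tilde u^\alpha$, $\alpha\ne0$, by its Taylor polynomial of degree $N-1$ at $z=0$. The error has the same bound, because the derivatives of order $N$ of $\tilde u^\alpha$ are sums of monomials of weight greater than $2$.

Multiply the density by $\ell-g_*$ and integrate. Since $\int(\ell-g_*)(-\partial)^\alpha(z^\gamma\varphi)\,dz=\partial^\alpha M_\gamma(0)$, we obtain
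$$E_h\ell(X+u(X)-h)-g_*=\sum_{0<|\alpha|<N,\ |\gamma|<N}\frac{\partial^\alpha M_\gamma(0)}{\alpha!\,\gamma!}\,\partial^\gamma(u^\alpha)(h)+O(s^3b(s^\lambda h)).$$
By (3.1) and Lemma 3.1, $\partial^\alpha M_\gamma(0)$ vanishes if $\lambda\cdot(\alpha+\gamma)<1$, and equals $\partial^{\alpha+\gamma}Q(0)$ if $\lambda\cdot(\alpha+\gamma)=1$. The terms of degree $1$ and weight $1$ therefore add up to $\mathcal Du(h)=s^2\mathcal D\psi(s^\lambda h)$. The other terms involve finitely many secondary monomials, each of which has $k+W>2$. □

**LEMMA 3.5.** *Let the type be regular, and let $0<q\le\kappa$. Let $f$ be a smooth real function with*
$$|\partial^\gamma f|\le C_\gamma\rho^{-q-\lambda\cdot\gamma}\quad\text{for all }\gamma,\qquad\int_{\rho\le r}|f|\le Cr^{\kappa-q}\quad\text{for }r\ge1 .$$
*For $2\le R<\infty$, and also for $R=\infty$ if $q>1$, there is a smooth vector field $\psi$ such that*
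$$|\mathcal D\psi+f|\le CR^{-q},\qquad|\partial^\gamma\psi_j(x)|\le C_\gamma\int_0^Rr^{-\lambda_j}(r+\rho(x))^{-q-\lambda\cdot\gamma}dr. \tag{3.7}$$
*The constants do not depend on $R$, and depend on $f$ only through those in the hypotheses.*

PROOF. We use a reproducing formula for anisotropic dilations, in the manner of Calderón and Torchinsky (1975). Fix a smooth, real, even $\chi$ supported in the unit ball and equal to $1$ near $0$. For a Schwartz function $H$, put $H_{(r)}(x)=r^{-\kappa}H(r^{-\lambda}x)$. We first show that
$$|\partial^\gamma(H_{(r)}*f)(x)|\le Cm^{-q-\lambda\cdot\gamma},\qquad m=r+\rho(x). \tag{3.8}$$

For $m\le4$ this follows from the boundedness of $\partial^\gamma f$. For $m>4$, write $f=f_1+f_2$ with $f_1(z)=f(z)\chi((cm)^{-\lambda}z)$, where $c$ is a small constant. Then $|\partial^\gamma f_2|\le Cm^{-q-\lambda\cdot\gamma}$ everywhere, which settles the contribution of $f_2$. For $z$ in the support of $f_1$ we have $r+\rho_0(x-z)\ge c'm$, and so
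$$|\partial^\gamma H_{(r)}(x-z)|\le C(r+\rho_0(x-z))^{-\kappa-\lambda\cdot\gamma}\le Cm^{-\kappa-\lambda\cdot\gamma}.$$
Since $\int|f_1|\le Cm^{\kappa-q}$, (3.8) follows.

Using the Fourier transform under which $\partial$ becomes $i\zeta$, define $J$, $H$ and $H^j$ by
$$\hat J=\chi,\qquad\hat H(\zeta)=-\frac d{dr}\chi(r^\lambda\zeta)\Big|_{r=1},\qquad\hat H^j(\zeta)=\hat H(\zeta)\frac{\overline{\partial_jQ(i\zeta)}}{|\nabla Q(i\zeta)|^2}.$$
These are Schwartz functions, by (2.3) and because $\hat H$ vanishes near $0$. They are real, because replacing $\zeta$ by $-\zeta$ conjugates their transforms. Since all terms of $\partial_jQ$ have weight $1-\lambda_j$,
$$\sum_j(\partial_jQ)(\partial)\,[r^{1-\lambda_j}H^j_{(r)}]=H_{(r)}=-r\frac d{dr}J_{(r)} .$$
Put
$$\psi_j=-\int_0^Rr^{-\lambda_j}\,H^j_{(r)}*f\,dr.$$
By (3.8), we may differentiate under the integral sign, and the second bound in (3.7) holds. Moreover $\mathcal D\psi=J_{(R)}*f-f$, where the first term is absent if $R=\infty$. Applying (3.8) to $J$ completes the proof. □

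## 4. Main theorem

For a sequence of estimators $T_n$, write
$$\mathcal R_n(h)=E_{n,h}\,\ell(\sqrt n(T_n-t)-h),\qquad V_n=\sqrt n(T_n-t)-\Gamma^{-1}\Delta_n-\beta_0 .$$

**THEOREM 4.1.** *Assume LAN in any dimension $d$. Let $\ell$ satisfy Assumptions A and B and have type $\lambda$, with $\kappa=\sum\lambda_j$.*

(i) *Every sequence of estimators satisfies*
$$\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|h|\le b}\mathcal R_n(h)\ge g_* .$$

(ii) *Let $\kappa\le1$ and $0<\varepsilon\le\frac12$. If*
$$\limsup_{n\to\infty}\mathcal R_n(h)\le g_*+\varepsilon\qquad\text{for every }h, \tag{4.1}$$
*then, with $C$ depending only on $\ell,\Gamma,\lambda$ and $\tau$,*
$$\limsup_{n\to\infty}E_n\min\{G(V_n),1\}\le\begin{cases}C\varepsilon^{1-\kappa},&\kappa<1,\\ C(\log(1/\varepsilon))^{-\tau/(1-\tau)},&\kappa=1.\end{cases} \tag{4.2}$$
*In particular, if the bound is attained, in the sense that* (4.1) *holds with $\varepsilon=0$, then*
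$$\sqrt n(T_n-t)-\Gamma^{-1}\Delta_n-\beta_0\to0\quad\text{in }P_n\text{-probability}. \tag{4.3}$$

(iii) *Let the type be regular and $\kappa>1$. In the normal model there are estimators with $\mathcal R_n(h)<g_*$ for all $n$ and $h$, for which* (4.3) *fails.*

(iv) *Let the type be regular and $\kappa\le1$. There is $c>0$ such that, for every $0<\varepsilon\le\frac12$, there are estimators in the normal model with $\mathcal R_n(h)\le g_*+\varepsilon$ for all $n$ and $h$, and*
$$E_n\min\{G(V_n),1\}\ge\begin{cases}c\,\varepsilon^{1-\kappa},&\kappa<1,\\ c/\log(1/\varepsilon),&\kappa=1.\end{cases}$$

PROOF. *Parts* (i) *and* (ii). Suppose that (4.1) holds with some real $\varepsilon$. Apply Lemma 3.3 to $S_n=\sqrt n(T_n-t)$. For every finite $a$ and every $h$,
$$\limsup_nE_h\ell_a(\xi_n-h)\le g_*+\varepsilon .$$
Now use Lemma 3.2 and Fatou's lemma with the integrable majorant $a\pi$, and let $\delta\to0$. If $\pi$ and $\eta$ are as in Lemma 3.2 and $\pi\ge c\varphi$, we obtain
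$$c'\limsup_nE_n\bar G(V_n)\le\varepsilon\int\pi+C\int\pi\eta. \tag{4.4}$$
Note also that $\min(G,1)\le\bar G/c_0$.

For $R\ge2$, first take
$$\pi(x)=\rho(R^{-\lambda}x)^{-\kappa-1},\qquad\eta=1/R .$$
By (3.2), both (3.3) and $\pi\ge c\varphi$ hold uniformly in $R$. The right-hand side of (4.4) is a positive constant times $R^\kappa(\varepsilon+C/R)$. Taking $R=1/\varepsilon$ proves (4.2) for $\kappa<1$.

For any $\kappa$, letting $R\to\infty$ shows that (4.1) is impossible with $\varepsilon<0$, even along a subsequence. If (i) failed, there would be $\varepsilon<0$ and $n_1<n_2<\cdots$ with $\sup_{|h|\le k}\mathcal R_{n_k}(h)\le g_*+\varepsilon$. This proves (i).

For $\kappa=1$, put $L=\log R$ and $p=1/(1-\tau)\in(1,2]$, and take
$$\sigma=\log(1+R/\rho),\qquad\pi=\sigma^2/L^2,\qquad\eta=\rho^{-1}(1+\sigma)^{-p}.$$
We have $\sigma=S(L-\log\rho)$ with $S(y)=\log(1+e^y)$, and $|S^{(k)}|\le C_kS/(1+S)$ for $k\ge1$. Hence, for $\alpha\ne0$,
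$$|\partial^\alpha\pi|\le C\pi(1+\sigma)^{-1}\rho^{-\lambda\cdot\alpha}\le C\pi\eta^{\min(\lambda\cdot\alpha,\,1-\tau)}.$$
Since $0<S'\le S$, both $\log\sigma$ and $\log(1+\sigma)$ are $1$-Lipschitz functions of $\log\rho$. Thus $\pi$ and $\eta$ are moderate uniformly in $R$, and (3.3) holds uniformly. By concavity of the logarithm, $\sigma\ge L/\rho$, so $\pi\ge c\varphi$.

The volume of $\{\rho_0\le r\}$ is now $Cr$. Therefore
$$\int\pi\le\frac C{L^2}\int_0^\infty\log^2(1+R/r)\,dr\le\frac{CR}{L^2}.$$
Using $\sigma\le2L$ on $\{\rho\le R\}$ and $\sigma\le R/\rho$ elsewhere, we also get
$$\int\pi\eta\le CL^{-p}\int_{\rho\le R}\rho^{-1}+L^{-2}R^2\int_{\rho>R}\rho^{-3}\le CL^{1-p}.$$
With $R=1/\varepsilon$, (4.4) gives (4.2) for $\kappa=1$.

By Assumption B, $G$ is bounded away from $0$ outside each neighborhood of $0$. Letting $\varepsilon\to0$ in (4.2) therefore gives (4.3).

*Part* (iii). In the normal model, any $\xi(X,U)$ defines an estimator $T_n=t+\xi(X,U)/\sqrt n$. Here $X=\sqrt n(\bar X_n-t)$, and $U$ is a uniform variable computed from $X_1-X_2$. Neither $\mathcal R_n$ nor the law of $V_n=\xi-X$ depends on $n$.

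Choose $q\in(1,\kappa)$ and apply Lemma 3.5 with $f=\rho^{-q}$ and $R=\infty$. Then
$$\mathcal D\psi=-f,\qquad|\partial^\gamma\psi_j|\le C\rho^{1-q-\lambda_j-\lambda\cdot\gamma}.$$
A secondary monomial is $O(\rho^{k(1-q)-W})=O(f)$. Lemma 3.4, with $b=f$ and a small fixed $s$, yields
$$E_h\ell(X+u(X)-h)\le g_*-\tfrac12s^2f(s^\lambda h)<g_* .$$
Since $u$ is continuous and not identically zero, (4.3) fails for $\xi=X+u(X)$.

*Part* (iv). Let $R\ge2$ and $\varrho=\min(\rho,R)$. All constants below are independent of $R$. The possible weights form a discrete set, so we can choose $\delta>0$ such that none lies in $(1,1+\delta)$. If $\kappa<1$, we also require $2\delta\le\min(\lambda_*,1-\kappa)$. Define
$$\omega=\frac1{\log R},\qquad f=\rho^{-1}\{\rho^{-\delta}+\omega(1+\rho/R)^{-1}\}\qquad\text{if }\kappa=1,$$
$$\omega=R^{\kappa-1},\qquad f=\rho^{-\kappa}\{\rho^{-\delta}+(\rho/R)^\delta(1+\rho/R)^{-2\delta}\}\qquad\text{if }\kappa<1 .$$
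In both cases $\int f\le C$, and Lemma 3.5 applies with $q=\kappa$. Let $\psi$ be $\omega$ times the field that it provides. With $w=\lambda_j+\lambda\cdot\gamma$, (3.7) gives
$$|\mathcal D\psi+\omega f|\le C/R,\qquad|\partial^\gamma\psi_j|\le C\omega\Big\{\varrho^{1-\kappa-w}+\int_\varrho^Rr^{-\kappa-w}dr\Big\}. \tag{4.5}$$
We check the hypotheses of Lemma 3.4 for the moderate function $b=\omega f+1/R$.

If $\kappa=1$, the derivative in (4.5) is $O(\omega\varrho^{-w})$, which is bounded. A secondary monomial is $O(\omega\varrho^{-1-\delta})$ or $O(\omega^2\varrho^{-1})$. Both are $O(b)$.

If $\kappa<1$, put $\vartheta=\varrho/R\in[1/R,1]$. Then (4.5) gives
$$|\partial^\gamma\psi_j|\le CR^{-w}\vartheta^{-(w-1+\kappa)_+}\log(2/\vartheta),$$
and the logarithm may be omitted when $w>1-\kappa$. Since $(w-1+\kappa)_+\le w-2\delta$ and $R\vartheta\ge1$, each derivative is bounded. A secondary monomial of degree $1$ is $O(\omega\varrho^{-\kappa-\delta})=O(b)$.

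For a secondary monomial of degree $k\ge2$, with factors of weights $w_1,\dots,w_k$, we have
$$\sum_i(w_i-1+\kappa)_+\le W-1+\kappa-2\delta .$$
Indeed, if one summand is positive, we bound each of the others by $w_i-2\delta$. If none is positive, we use $W\ge1$ and $\kappa\ge2\delta$. The monomial is therefore at most
$$CR^{-1}(R\vartheta)^{1-W}\vartheta^{2\delta-\kappa}\log^k(2/\vartheta)\le CR^{-1}\vartheta^{\delta-\kappa}=C\omega\varrho^{-\kappa}\vartheta^\delta\le Cb .$$

In both cases, Lemma 3.4 with a small $s$ independent of $R$ gives
$$E_h\ell(X+u(X)-h)\le g_*-c\,\omega\rho(h)^{-\kappa-\delta}+C_1/R, \tag{4.6}$$
where we may assume $C_1\ge1$. Fix a unit vector $v_0$. Let $\xi=X+v_0$ on the event $\{|X|\le1,\ U\le c_1\omega\}$, and let $\xi=X+u(X)$ otherwise. By Assumption A, this change increases the risk by at most
$$c_1\omega\int_{|z+h|\le1}\ell(z+v_0)\varphi(z)\,dz\le Cc_1\omega e^{-|h|^2/8}.$$
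For a small constant $c_1$, the increase is absorbed by the negative term in (4.6). Thus $\xi$ has risk at most $g_*+C_1/R$, while $\xi-X=v_0$ with probability at least $c\omega$ when $h=0$. Taking $R=C_1/\varepsilon$ proves (iv). □

**COROLLARY 4.2.** *Let $\ell$ satisfy A and B and have regular type $\lambda$. The following statements are equivalent:*

(a) *$\kappa\le1$.*

(b) *In every LAN sequence with information $\Gamma$, attainment of the bound implies* (4.3).

(c) *The estimator $X+\beta_0$ of $h$ is admissible when $X\sim N(h,\Gamma^{-1})$.*

*The implications* (a)$\Rightarrow$(b)$\Rightarrow$(c) *do not require regularity. In particular,* (b) *holds for every loss satisfying A and B when $d\le2$.*

PROOF. Part (ii) gives (a)$\Rightarrow$(b). Applied to the normal model as in the proof of (iii), statement (b) shows that every randomized estimator with risk at most $g_*$ equals $X+\beta_0$ almost surely. This gives (c). Part (iii) gives (c)$\Rightarrow$(a). For $d\le2$, use the type $(\frac12,\dots,\frac12)$. □

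**REMARK 4.3.** Part (i) is the familiar lower bound, included because it comes from the same inequality. Hájek and Takagi take the supremum of the risk over $|\theta-t|<\delta$. Their lower bound follows from (i), and convergence of that supremum to $g_*$, as $n\to\infty$ and then $\delta\to0$, implies (4.1) with $\varepsilon=0$. If only the lower limit equals $g_*$, the theorem applies along a subsequence.

**REMARK 4.4.** Two questions are not settled here. For $d\ge3$, the theorem does not decide (b) for a loss that has neither a regular type nor a type with $\kappa\le1$. For $\kappa=1$, the powers of the logarithm in (ii) and (iv) agree only when $\tau=\frac12$.

## 5. Examples

We take $\Gamma=I$; a linear change of variables handles any given $\Gamma$. The type is a property of the pair $(\ell,\Gamma)$, and the losses in Sections 5.2 and 5.3 are adapted to $\Gamma$.

### 5.1. Classical loss functions

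Let $d=1$, and let $\ell$ be nonincreasing on $(-\infty,0)$ and nondecreasing on $(0,\infty)$. Assume only A and (B2), which are among Takagi's conditions. By Lemma A.2, $g''(\beta_0)>0$ and $g$ is strictly monotone on each side of $\beta_0$.

By dominated convergence, $\lim_{\beta\to\pm\infty}g(\beta)\le\ell(\pm\infty)$. Hence $\ell(\pm\infty)>g_*$, and (B1) holds. Theorem 4.1 therefore contains Takagi's theorem, without his conditions on truncated minimizers. It also shows that (4.1) implies
$$\limsup_nE_n\min(V_n^2,1)\le C\sqrt\varepsilon,$$
and that this order is exact for every such loss, including the linear and LINEX losses.

Now let $d$ be arbitrary, and let $\ell$ satisfy A and B. Suppose that $\ell$ is either convex, or symmetric with convex sublevel sets. For a unit vector $v$, let $Z'$ be the projection of $Z$ on $v^\perp$, and put
$$\ell^v(s)=E\ell(\beta_0+sv+Z').$$
The one-dimensional Gaussian risk of $\ell^v$ is $g(\beta_0+sv)$, which has a strict minimum at $0$.

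In the convex case, $\ell^v$ is convex and is not monotone. In the symmetric case $\beta_0=0$, and $\ell^v$ is even and nondecreasing in $|s|$. This follows by applying to each sublevel set the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

In both cases Lemma A.2 shows that the Hessian of $g$ at $\beta_0$ is positive definite. By Lemma A.1, the loss has a regular type with $\kappa=d/2$. For these losses, the necessary condition holds exactly when $d\le2$.

### 5.2. Polynomial loss functions

For $\ell(z)=(|z|^2-d-2)^2$, the mean and variance of the noncentral chi-square law give
$$g(\beta)=|\beta|^4+2d+4 .$$
The necessary condition thus holds exactly when $d\le4$.

More generally, let
$$\ell(z)=C+E\Big\{\sum_j(z_j+iZ_j)^2\Big\}^m .$$
This is a real polynomial with leading term $|z|^{2m}$, and it is nonnegative for large $C$. Averaging over $iZ$ inverts Gaussian smoothing on polynomials, so $G(v)=|v|^{2m}$. The necessary condition holds exactly when $d\le2m$.

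### 5.3. Asymmetric bowl-shaped loss functions

The losses of Section 5.2 need not increase with the size of the error. The natural analogue of Takagi's monotonicity condition is that $\ell(0)=0$ and all sublevel sets are convex. For symmetric losses of this kind, Section 5.1 gives the critical dimension two. Without symmetry there is no such limit.

**THEOREM 5.1.** *Let $d\ge2$, and let $m_2,\dots,m_d$ be positive integers. There is a bounded loss with $\ell(0)=0$ and closed convex sublevel sets that satisfies A and B and has regular type*
$$\lambda=\Big(\frac12,\frac1{2m_2},\dots,\frac1{2m_d}\Big).$$
*If every $m_j\ge d$, then $\kappa<1$. For this loss, attainment of the bound implies* (4.3), *and $X+\beta_0$ is admissible.*

PROOF. We first construct functions of one variable. Let $S$ be large and $I=[-2S,-3S/2]$. For $2\le j\le d$ and $-2S\le z\le S$, put
$$a_j(z)=4^{-j}(3+z/S)\in[4^{-j},4^{1-j}],\qquad w_j(z)=\Pr\{|Z_1|\le a_j(z)\}.$$
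Define
$$f_j(z)=\begin{cases}w_j(z)/w_j(-S)+\mu1_I(z),&-2S\le z<-S,\\ 1-(z+S)p_j(z),&-S\le z\le S,\\ 0,&\text{otherwise}.\end{cases}$$
Here $\mu>0$ is independent of $S$, and so small that every $f_j$ is less than $1$ on $[-2S,-S)$. The polynomial $p_j$ has degree less than $2m_j$ and is determined by
$$\int z^k(1-f_j(z))\varphi(z)\,dz=0,\qquad0\le k<2m_j. \tag{5.1}$$

The matrix of this linear system has entries $\int_{-S}^Sz^{k+l}(z+S)\varphi\,dz$. Divided by $S$, it converges to the positive definite moment matrix of $\varphi$. The right-hand side is $O(e^{-S^2/4})$. For large $S$, therefore, $p_j$ exists and
$$|f_j-1|+|f_j'|=O(e^{-S^2/5})\quad\text{on }(-S,S),$$
whereas $w_j'/w_j\ge c/S$. Fix $S$ large enough that each $f_j/w_j$ is positive and decreasing on $[-S,S]$.

Let $q_j=(f_j-\mu1_I)/w_j$ on $[-2S,S]$ and $q_j=0$ elsewhere. On $[-2S,S]$ the function $q_j$ is continuous, positive and nonincreasing, and it is constant on $[-2S,-S]$.

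Put $K_j=(1-f_j)*\varphi$. We claim that
$$K_j(s)>0\ \text{ for }s\ne0,\qquad K_j(s)\sim c_js^{2m_j}\ \text{ as }s\to0,\qquad K_j(\pm\infty)=1, \tag{5.2}$$
with $c_j>0$. The last assertion is clear. For the others we use a classical sign-change argument [see Karlin and Studden (1966)].

The function $1-f_j$ is positive outside $[-S,S]$, and inside it has the sign of $p_j$. It thus has an even number of sign changes, at most $2m_j+1$, and hence at most $2m_j$. Let $P$ be the monic polynomial with simple zeros at these points. Then $(1-f_j)P\ge0$ almost everywhere and $\int(1-f_j)P\varphi>0$. By (5.1), $P$ has degree exactly $2m_j$.

Now
$$e^{s^2/2}K_j(s)=\int e^{sz}(1-f_j(z))\varphi(z)\,dz .$$
By (5.1), we may subtract from $e^{sz}$ its interpolating polynomial at the zeros of $P$. The difference is $s^{2m_j}e^{sz'}P(z)/(2m_j)!$ for some real $z'$ depending on $s$ and $z$. This proves positivity. Expanding $e^{sz}$ and using (5.1) gives the second assertion, with $c_j=\int(1-f_j)P\varphi/(2m_j)!$.

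We now pass to $\mathbb R^d$. Define
$$u_j(z)=q_j(z_j)\,1\{|z_1|\le a_j(z_j)\}\prod_{2\le i<j}1_I(z_i),\qquad2\le j\le d,$$
with $u_j=0$ when $z_j\notin[-2S,S]$, and put
$$u_{d+1}(z)=\frac{1\{|z_1|\le4^{-d}\}}{\Pr\{|Z_1|\le4^{-d}\}}\prod_{2\le i\le d}1_I(z_i),\qquad u=\sum_{j=2}^{d+1}\mu^{j-2}u_j .$$
Since $a_j$ is affine, each $u_j$ has closed convex superlevel sets. Moreover, $u_j$ takes its maximum value throughout the support of $u_{j+1}$. Every superlevel set of $u$ is therefore a superlevel set of one of the $u_j$. Hence $\ell=\max u-u$ is bounded and has closed convex sublevel sets.

Write $\beta=(\beta_1,\beta')$, and put
$$H(\beta)=Eu(\beta+Z),\qquad\Pi_j=\prod_{2\le i<j}\mu\,(1_I*\varphi)(\beta_i)>0,$$
with $\Pi_2=1$. For $\beta_1=0$ and $j\le d$, integrating first in $Z_1$ shows that $\mu^{j-2}u_j$ contributes $\Pi_j\{1-K_j(\beta_j)\}-\Pi_{j+1}$ to $H$. The last summand contributes $\Pi_{d+1}$. The sum telescopes to
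$$H(0,\beta')=1-\sum_{j=2}^d\Pi_jK_j(\beta_j). \tag{5.3}$$
Uniformly for $a\in[4^{-d},1]$,
$$1-\frac{\Pr\{|\beta_1+Z_1|\le a\}}{\Pr\{|Z_1|\le a\}}\asymp\min(\beta_1^2,1).$$
It follows that
$$H(0,\beta')-H(\beta)\asymp\min(\beta_1^2,1)\,H(0,\beta'). \tag{5.4}$$

Thus $H\le1=H(0)$ and $G=1-H$. Suppose that $G(\beta)\to0$ along a sequence. By (5.2) and (5.3), first $\beta_2\to0$. Then $\Pi_3$ is bounded below, so $\beta_3\to0$, and so on. Finally $\beta_1\to0$ by (5.4). Since $\ell$ is bounded, this proves both (B1) and (B2).

Near the origin, (5.2)–(5.4) give
$$G(\beta)\asymp\beta_1^2+\sum_{j\ge2}\beta_j^{2m_j}.$$
Since $G$ is even in $\beta_1$, (5.3) shows that $Q$ is a combination of $\beta_1^2$ and the $\beta_j^{2m_j}$ with positive coefficients. By Lemma A.1, the loss has the stated regular type.

A translation moves a maximum point of $u$ to the origin. This gives $\ell(0)=0$, and changes $\beta_0$ but not $G$. The last assertion of the theorem follows from Corollary 4.2. □

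## APPENDIX

The following two facts were used to identify the type of a loss.

**LEMMA A.1.** *Let $\lambda\in(0,\frac12]^d$, and suppose that $G(v)\asymp\sum_j|v_j|^{1/\lambda_j}$ near $0$ in some linear coordinates. Then $\ell$ has type $\lambda$. The type is regular if no term of $Q$ contains two variables of different weights. In particular, it is regular if all $\lambda_j$ are equal.*

PROOF. For fixed $v\ne0$, we have $G(r^\lambda v)\asymp r$ as $r\to0$. Hence $G$ has no Taylor terms of weight less than $1$, and $Q>0$ off the origin. Taylor's formula gives
$$|\partial_jG|\le C\rho_0^{1-\lambda_j}\le CG^{1-\lambda_j}$$
near $0$.

Under the additional hypothesis, $Q$ is a sum of positive definite forms $Q_l$, of degrees $k_l$, in disjoint groups of variables. If the component $\zeta_l$ of $\zeta$ in one of these groups is nonzero, Euler's identity gives
$$\zeta_l\cdot\nabla Q_l(i\zeta_l)=i^{k_l-1}k_lQ_l(\zeta_l)\ne0.\qquad\square$$

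**LEMMA A.2.** *Let $d=1$ and $\Gamma=1$. Suppose that $\ell$ satisfies A, is not almost everywhere constant, and is nonincreasing to the left and nondecreasing to the right of some point. Then $g''>0$ at every critical point of $g$. Consequently, $g$ has at most one critical point.*

PROOF. Translate so that the critical point is $0$, and let $a$ be the turning point of $\ell$. Since $g'(0)=E[Z\ell(Z)]=0$,
$$g''(0)=\int\ell(z)(z^2-az-1)\varphi(z)\,dz .$$
The function $(z^2-az-1)\varphi(z)$ is the derivative of $(a-z)\varphi(z)$. Its integral is thus $|b-a|\varphi(b)$ over $(b,\infty)$ when $b\ge a$, and also over $(-\infty,b)$ when $b\le a$.

Up to a null set, each set $\{\ell>y\}$ is a disjoint union of at most two such half-lines. Integrating over $y$ gives $g''(0)\ge0$, with equality only if $\ell$ is almost everywhere constant on each side of $a$. In that case $g'(0)=0$ forces the two constants to agree, which was excluded.

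Every critical point is therefore a strict local minimum. Two such points would have a local maximum between them, so there is at most one. □

## REFERENCES

BHATTACHARYA, D. and BASU, A. K. (2006). Local asymptotic minimax risk bounds in a locally asymptotically mixture of normal experiments under asymmetric loss. In *Optimality. IMS Lecture Notes Monogr. Ser.* **49** 312–321.

BICKEL, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics* 511–528. Academic, New York.

BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

BROWN, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

BROWN, L. D. (1979). A heuristic method for determining admissibility of estimators—with applications. *Ann. Statist.* **7** 960–994.

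BROWN, L. D. and FOX, M. (1974). Admissibility of procedures in two-dimensional location parameter problems. *Ann. Statist.* **2** 248–266.

CALDERÓN, A. P. and TORCHINSKY, A. (1975). Parabolic maximal functions associated with a distribution. *Adv. Math.* **16** 1–64.

HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 175–194.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

JOHNSTONE, I. M. (2019). Larry Brown's work on admissibility. *Statist. Sci.* **34** 657–668.

KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

LE CAM, L. (1972). Limits of experiments. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 245–261.

LEPSKII, O. V. (1987). Asymptotic minimax parameter estimation for nonsymmetric loss functions. *Theory Probab. Appl.* **32** 160–164.

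ŁOJASIEWICZ, S. (1959). Sur le problème de la division. *Studia Math.* **18** 87–136.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.

TAKAGI, Y. (1994). Local asymptotic minimax risk bounds for asymmetric loss functions. *Ann. Statist.* **22** 39–48.
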